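# Optimal Learning Curves for Classification from Positive-Confidence Data

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can a classifier be learned from $n$ positive examples and their confidences alone? The known guarantee is $\mathcal O_p(n^{-1/2})$, and it needs the confidence to be bounded away from zero. We determine the optimal rates when the distribution is fixed as $n$ grows, the confidences are exact and nonzero, and the learner may output predictors outside the model.

For the zero-one loss, every measurable class with at least three classifiers has one of four optimal rates: $e^{-n}$, $1/n$, $\psi(1/n)$, or arbitrarily slow. Here $\psi$ measures the overlap of the two class-conditional distributions. We characterize each case combinatorially and determine the worst-case coefficient of $1/n$ up to a factor of $e$. For the logistic loss and bounded linear-in-parameter models, the optimal rate is exponential in finite dimension and $o(1/n)$ otherwise, with no lower bound on the confidence. For one such model, learners confined to the model cannot improve the exponent $1/2$, and they have no rate at all once that lower bound is dropped.

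## 1 Introduction

In *positive-confidence (Pconf) classification*, introduced by Ishida, Niu and Sugiyama [1], the learner receives only positive examples $x_i$, each with its confidence $r(x_i)=p(y=+1\mid x_i)$. They showed that the classification risk can be estimated without bias whenever $r>0$. Under the stronger condition $r\ge C_r>0$, they bounded the estimation error of empirical risk minimization (ERM). For linear-in-parameter models their bound is $\mathcal O_p(n^{-1/2})$, which they describe as optimal in the absence of further assumptions.

This leaves two questions. Is $n^{-1/2}$ the best possible learning curve for a fixed distribution? And what happens when $r>0$ but no constant $C_r$ exists? The second situation already occurs in three of the four synthetic setups of [1], where the negative Gaussian has the larger variance in some direction.

We answer both questions for every measurable class of at least three binary classifiers. No assumption relates the class to the distribution. The optimal rates for the zero-one loss are below; the trees are defined in Section 3.2.

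| Trees of the class | $r\ge C_r$ | Overlap $\psi$ | Only $r>0$ |
|---|---|---|---|
| No Littlestone tree | $e^{-n}$ | $e^{-n}$ | $e^{-n}$ |
| Littlestone tree, no growing star tree | $1/n$ | $1/n$ | $1/n$ |
| Growing star tree, no VCL tree | $1/n$ | $\psi(1/n)$ | arbitrarily slow |
| VCL tree | arbitrarily slow | arbitrarily slow | arbitrarily slow |

Axis-parallel boxes are in the second row, so poor overlap does not affect their rate. Halfplanes are in the third row, so $r>0$ alone gives them no rate. The optimal learners use only the sign of $r(x_i)-1/2$, while the lower bounds allow full use of the confidence. We also find the optimal rates for the logistic models implemented in [1].

These are *universal* rates: their constants, and the sample size at which they take effect, depend on the distribution. They do not contradict minimax lower bounds of order $n^{-1/2}$, such as those for deterministic labels [14], in which the distribution changes with $n$.

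**Related works.** The risk rewriting of [1] has been extended to multi-class problems [2], to general weak supervision [3], and to multicalibration [4]. The estimation error bound of [2] for exact confidences also has order $n^{-1/2}$ and assumes $C_r$. That paper further shows that knowing the most likely label suffices for consistency, given unlabeled data and a well-specified model. Our learners need neither of these two conditions.

Bousquet et al. [5] classified universal rates for realizable supervised learning. Hanneke and Moran [6] treated the agnostic case, and [7] studied the coefficient of $1/n$. In those works the training and test distributions coincide, and the two middle rows of our table form a single case. We use the trichotomy and the game method of [5], a holdout step similar to one in [6], and the method for fixed-distribution lower bounds of [13, 5].

Stars with an all-positive center, and the related closure algorithm, come from one-sided and positive-only learning [9, 10, 11]; see [12] for recent work. Star trees with arbitrary centers were used for active learning in [8]. What is new here is that trees of all-positive stars decide exactly when overlap matters, together with the resulting Pconf rates.

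**Organization.** Section 2 formulates the problem. Section 3 states the results, and Section 4 applies them to common classes. The proofs of the numbered statements are in Appendix A.

## 2 Problem formulation

Let $P$ be a distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$, with class priors $\pi_\pm\in(0,1)$, class-conditionals $P_\pm$, and confidence $r(x)=P(y=+1\mid x)$. Write $\mathbb E_+$ for expectation under $P_+$. A possibly randomized learner receives $\{(x_i,r(x_i))\}_{i=1}^n$, where the $x_i$ are drawn independently from $P_+$, and outputs a predictor $\hat g_n$. For a model $\mathcal G$ and the risk $R(g)=\mathbb E_P[\ell(yg(x))]$, its *learning curve* is
$$
\mathcal E_n=\mathbb E\Big[\big(R(\hat g_n)-\inf_{g\in\mathcal G}R(g)\big)_+\Big].
$$
We do not require $\hat g_n\in\mathcal G$. Because of the positive part, an upper bound on $\mathcal E_n$ gives an $\mathcal O_p$ upper bound of the same order.

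We consider two settings.

- **Zero-one loss.** Predictors take values in $\{\pm1\}$. The nonempty class $\mathcal G$ is *measurable* in the sense of [5]: $\mathcal G=\{G(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $G$. Learners are universally measurable.
- **Logistic loss.** Here $\ell(z)=\log(1+e^{-z})$ and $\mathcal G=\{\langle w,\phi(\cdot)\rangle:\|w\|\le C_w\}$, where $C_w>0$. The map $\phi$ is Borel, takes values in a separable Hilbert space, and satisfies $\|\phi(x)\|\le C_\phi$. Put $B=C_wC_\phi$.

Let $\mathcal P$ be the set of distributions with $r>0$ almost surely, or equivalently $P_-\ll P_+$. A *modulus* is a continuous, concave, nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(1)=1$. Let $\mathcal P_\psi\subseteq\mathcal P$ consist of the distributions for which some $C<\infty$ satisfies
$$
P_-(A)\le C\,\psi(P_+(A))\qquad\text{for all Borel sets }A.
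$$
The choice $\psi(u)=u$ says exactly that some $C_r$ exists. Such distributions belong to every $\mathcal P_\psi$, since $\psi(u)\ge u$ on $[0,1]$. Every $P\in\mathcal P$ belongs to some $\mathcal P_\psi$: take the ROC curve $\psi(u)=\sup\{\int f\,dP_-:0\le f\le1,\ \int f\,dP_+\le u\}$.

Fix a family of distributions and a positive function $\rho\to0$. Following [5], we use these terms.

- The rate $\rho$ is *achievable* if one learner satisfies $\mathcal E_n\le C\rho(cn)$ for all $n$ and every $P$ in the family, where $C,c>0$ may depend on $P$.
- It is *unbeatable* if every learner has a $P$ in the family and $C,c>0$ with $\mathcal E_n\ge C\rho(cn)$ for infinitely many $n$.
- It is *optimal* if both hold. Rates are *arbitrarily slow* if every $\rho\to0$ is unbeatable.

Finally, the optimal rate is $o(1/n)$ if one learner has $n\mathcal E_n\to0$ for every $P$ in the family, and every fixed $\rho(n)=o(1/n)$ is unbeatable.

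## 3 Learning curves of Pconf classification

We first reduce the problem to well-specified models, and then analyze the two losses.

### 3.1 Reduction framework

The confidence reveals the best prediction $t(x)$ at each sampled point. For the zero-one loss, define
$$
t=\operatorname{sign}(2r-1)\in\{-1,0,1\},\qquad \Delta(g)=P_+(gt<0),
$$
and call every $\{\pm1\}$-valued predictor *admissible*. For the logistic loss, call a predictor admissible if its values lie in $[-B-1,B+1]$. Let $t$ be $\log\frac r{1-r}$ clipped to this interval, and define
$$
\Delta(g)=\mathbb E_+[(g-t)^2]/(2B+2)^2.
$$
For admissible $g$, the quantity $\Delta(g)$ is in both settings the mean of an observable $[0,1]$-valued variable.

Let $D(g)$ be $R(g)$ minus the smallest risk of an admissible predictor. Call $P$ *well-specified* if $\inf_{g\in\mathcal G}D(g)=0$. For a base learner with admissible outputs, write $\bar D_n$ and $\bar\Delta_n$ for the expected values of $D$ and $\Delta$ after $n$ examples.

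**Lemma 1.** *Fix a base learner and $\epsilon\in(0,1/5)$. Put $m=\lfloor\epsilon n\rfloor$ and $n'=n-4m$. There is a learner with the following properties for every $P\in\mathcal P$.*

*(a) If $P$ is not well-specified, then $\mathcal E_n\le Ce^{-cn}$ for some $C,c>0$.*

*(b) If $P$ is well-specified and $m\ge1$, then*
$$
\mathcal E_n\le \bar D_{n'}+n^{1/4}\bar\Delta_{n'}\bar D_m+Cn^{1/2}\bar\Delta_{n'}\bar\Delta_m .
$$

*Apart from its calls to the base learner, it uses the confidences only through $t$.*

When $\bar\Delta_n=O(1/n)$, the last two terms in (b) are $O(n^{-3/4})\bar D_m+O(n^{-3/2})$.

### 3.2 Theoretical analysis

This subsection concerns the zero-one loss. A *tree* for $\mathcal G$ is a rooted tree without leaves. Each node at depth $j=1,2,\dots$ carries a tuple of $k_j$ points, and each outgoing edge carries a labeling of that tuple. Along every finite path from the root, a single $g\in\mathcal G$ must agree with all the labelings.

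- In a *star tree of widths $(k_j)$*, a node has edges $0,1,\dots,k_j$. Edge $0$ labels every point $+1$. Edge $i\ge1$ labels the $i$-th point $-1$ and all others $+1$.
- A *Littlestone tree* is a star tree of constant width $1$.
- A *growing star tree* is a star tree with $k_j=j$.
- A *VCL tree* [5] has $k_j=j$ and all $2^j$ labelings at each node.

We may delete points from a star, and we may skip a level by following edge $0$. A growing star tree therefore yields star trees of arbitrary widths. Also, a VCL tree contains a growing star tree. Let $\mathfrak s(\mathcal G)$ be the supremum of the $k$ for which $\mathcal G$ has a star tree of constant width $k$, with $\mathfrak s(\mathcal G)=0$ if there is none.

Poor overlap makes false positives expensive, since a set that is rare under $P_+$ can be common under $P_-$. If there is no star tree, false positives can be avoided entirely with high probability.

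**Lemma 2.** *Suppose $\mathcal G$ has no star tree of widths $(k_j)$, and let $\epsilon\in(0,1/5)$. There is a learner, using only the pairs $(x_i,t(x_i))$, such that every well-specified $P\in\mathcal P$ has a $K\in\{k_1,k_2,\dots\}$ with*
$$
\bar\Delta_n=O(1/n),\qquad \limsup_{n\to\infty}n\bar D_n\le\frac{\pi_+(K-1)}{1-4\epsilon}.
$$

Conversely, a star can hide one expensive negative point among many positive ones.

**Lemma 3.** *Let $\eta\in(0,1)$. Let $k_j,n_j$ be positive integers such that $p_j=k_j/n_j$ satisfies*
$$
p_1\le\frac14,\qquad p_{j+1}\le\frac1{2jn_j}. \tag{1}
$$
*Suppose $\mathcal G$ has a star tree of widths $(1,k_1,k_2,\dots)$. Then every learner has a well-specified $P\in\mathcal P$ with*
$$
\limsup_{j\to\infty}\frac{\mathcal E_{n_j}}{\pi_+p_j}\ge\frac{1-\eta}{e}.
$$
*If $k_j=k$ for all $j$, then $r\ge1/(2+k/\eta)$. If $p_j\le2\psi(1/n_j)$ for all $j$, then $P\in\mathcal P_\psi$.*

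These lemmas lead to the classification announced in the introduction.

**Theorem 4.** *Consider the zero-one loss, a measurable class with $|\mathcal G|\ge3$, and any modulus $\psi$.*

1. *If $\mathcal G$ has no Littlestone tree, the optimal rate is $e^{-n}$ on both $\mathcal P_\psi$ and $\mathcal P$.*
2. *If $\mathcal G$ has a Littlestone tree but no growing star tree, the optimal rate is $1/n$ on both $\mathcal P_\psi$ and $\mathcal P$.*
3. *If $\mathcal G$ has a growing star tree but no VCL tree, the optimal rate on $\mathcal P_\psi$ is $\psi(1/n)$, and rates on $\mathcal P$ are arbitrarily slow.*
4. *If $\mathcal G$ has a VCL tree, rates are arbitrarily slow on both $\mathcal P_\psi$ and $\mathcal P$.*

*In cases 1–3, one learner attains the optimal rate for all $\psi$ simultaneously, using only the pairs $(x_i,\operatorname{sign}(2r(x_i)-1))$.*

The bound of [1] grows like $1/C_r$. The next theorem says exactly when the coefficient of $1/n$ can be bounded independently of the overlap.

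**Theorem 5.** *Consider the zero-one loss and a nonempty measurable class $\mathcal G$. If $\mathcal Q$ is $\mathcal P$ or any $\mathcal P_\psi$, then*
$$
\frac{\mathfrak s(\mathcal G)}e\ \le\ \inf_{\text{learners}}\ \sup_{P\in\mathcal Q}\ \limsup_{n\to\infty}\frac{n\mathcal E_n}{\pi_+}\ \le\ \mathfrak s(\mathcal G).
$$
*Moreover, for every integer $1\le k\le\mathfrak s(\mathcal G)$, every learner has a distribution with $r\ge1/(2k+2)$ and $\limsup_n n\mathcal E_n/\pi_+\ge k/(2e)$.*

Thus, when $\mathfrak s(\mathcal G)=\infty$, a factor of order $1/C_r$ is unavoidable even asymptotically.

### 3.3 Linear-in-parameter models

We now turn to the logistic setting, for which [1] gives $\mathcal O_p(n^{-1/2})$ when $C_r$ exists.

**Theorem 6.** *In the logistic setting, suppose $\phi$ is not identically zero. On $\mathcal P$ and on every $\mathcal P_\psi$, the optimal rate is $e^{-n}$ if the vectors $\phi(x)$ span a finite-dimensional space, and $o(1/n)$ otherwise.*

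Leaving the model is necessary for this result. Consider the *histogram model*, in which $C_w=1$ and $\phi(x)$ is the standard basis vector of $\ell^2(\mathbb Z)$ indexed by the integer part of the first coordinate of $x$.

**Proposition 7.** *For the histogram model and the logistic loss, restrict learners to outputs in $\mathcal G$.*

*(a) Every $\rho(n)=o(n^{-1/2})$ is unbeatable on the distributions with $r\ge1/3$.*

*(b) Rates on $\mathcal P$ are arbitrarily slow.*

So the exponent in [1] cannot be improved in general for learners that stay in the model, including ERM. On the same model, Theorem 6 gives $o(1/n)$ without assuming $C_r$.

## 4 Examples

This section uses the zero-one loss. All its classes have finite VC dimension, and hence no VCL tree.

**Boxes.** Let the positive region be a closed axis-parallel box. Each point of a star must be the unique extreme point in one of the $2d$ signed coordinate directions, so stars have at most $2d$ points.

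Conversely, maintain for each face an open interval of allowed distances from the origin, initially $(1,2)$. At each node, place one point on each half-axis at the midpoint of its interval. Every edge then keeps one half of each interval. Hence $\mathfrak s=2d$. The optimal rate on $\mathcal P$ is $1/n$, and the coefficient in Theorem 5 lies between $2d/e$ and $2d$.

**Halfspaces, $d\ge2$.** In two coordinates $(u,v)$, let $g_{a,b}=+1$ exactly when $v\ge au+b$. Take any nonempty open set $U$ of parameters and a point $(a_0,b_0)\in U$. For small $\tau>0$, put
$$
z_l=(l,\ a_0l+b_0+\tau l^2),\qquad \theta_i=(a_0+2\tau i,\ b_0-\tau i^2+\tau/2),
$$
where $1\le l\le k$ and $0\le i\le k$. All $\theta_i$ lie in $U$. At the point $z_l$ and the parameter $\theta_i$,
$$
v-au-b=\tau\big((l-i)^2-1/2\big).
$$
Thus edge $i$ is realized on a nonempty open subset of $U$, and recursion gives a growing star tree. The optimal rate on $\mathcal P_\psi$ is $\psi(1/n)$, and rates on $\mathcal P$ are arbitrarily slow.

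**Complements of boxes, $d\ge2$.** In two coordinates, let the negative region be $[0,a]\times[0,b]$. Inside any nonempty open set of corners $(a,b)\in(0,\infty)^2$, choose $k$ points on a short segment of slope $-1$. Corners just above and to the right of the $i$-th point realize edge $i$. Corners just below the segment realize edge $0$. Recursion again gives a growing star tree. Exchanging the two labels of the box class therefore changes its rate from $1/n$ to $\psi(1/n)$.

**Comparison with full supervision.** For classes in cases 2 and 3, the optimal rate of expected excess risk from ordinary labeled examples is $o(n^{-1/2})$ [6]. That lower bound persists under $r\ge1/4$, because flipping each label with probability $1/4$ halves every risk difference. Theorem 4 also holds for expected excess risk without the positive part, since its lower bounds use well-specified distributions.

Pconf data therefore give a faster rate than full supervision throughout case 2. In case 3, with $\psi(u)=u^\alpha$ and $0<\alpha\le1$, they give a faster rate exactly when $\alpha>1/2$.

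## 5 Conclusion

We determined the optimal universal rates of Pconf classification with exact, nonzero confidences, for measurable binary classes under the zero-one loss and for bounded linear-in-parameter models under the logistic loss. For the zero-one loss, overlap affects the rate precisely when the class has a growing star tree and no VCL tree. The results are statistical, and we make no claim that the general learners are computationally efficient.

## A Proofs

We use two published results.

**Fact A** [5, Theorem 1.9]. Let $\mathcal G$ be measurable with $|\mathcal G|\ge3$. Consider labeled examples from distributions with $\inf_{g\in\mathcal G}\Pr(g(x)\ne y)=0$. The optimal rate of expected error is $e^{-n}$ if there is no Littlestone tree, and $1/n$ if there is a Littlestone tree but no VCL tree. Rates are arbitrarily slow if there is a VCL tree.

**Fact B** [5, Theorem B.1]. Consider an infinite game in which an adversary moves in Polish spaces and a player responds in countable sets. Suppose the player's winning set is coanalytic, and every win is decided after finitely many rounds. Then either the adversary has a winning strategy, or the player has a universally measurable winning strategy.

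We also use two elementary observations in the lower bounds.

*Specifying a distribution.* Take a probability measure $P_+$ and a function $0<r\le1$ with $1<\mathbb E_+[1/r]<\infty$. They determine a member of $\mathcal P$ through
$$
\pi_+=1/\mathbb E_+[1/r],\qquad \pi_-\,dP_-=\pi_+(1/r-1)\,dP_+ .
$$
Its marginal is $dP_X=\pi_+\,dP_+/r$, which is the identity underlying [1].

*Fixing a distribution.* Suppose the distribution is indexed by a random parameter $\sigma$. If $Z_j$ are uniformly bounded variables with $\limsup_j\mathbb EZ_j\ge a$, the reverse Fatou lemma gives a fixed $\sigma$ with
$$
\limsup_j\mathbb E[Z_j\mid\sigma]\ge a. \tag{2}
$$

### A.1 Proof of Lemma 1

For the zero-one loss,
$$
D(g)=\pi_+\mathbb E_+\big[\omega\,\mathbf 1\{gt<0\}\big],\qquad \omega=|2r-1|/r. \tag{3}
$$
The weight $\omega$ is $P_+$-integrable. It is positive where $t\ne0$ and at most $1$ where $t=1$.

For the logistic loss, the conditional risk is $1$-Lipschitz and strongly convex on $[-B-1,B+1]$, and $t$ minimizes it there. Hence, for admissible $g$,
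$$
c_B\pi_+\mathbb E_+[(g-t)^2]\le D(g)\le\pi_+\mathbb E_+[|g-t|/r], \tag{4}
$$
where $c_B>0$ depends only on $B$.

Since $1/r$ is $P_+$-integrable, (3) and (4) give, for every admissible sequence,
$$
\Delta(g_j)\to0\iff D(g_j)\to0. \tag{5}
$$

Fix admissible predictors $f_1,f_2,\dots$ with $\inf_j\Delta(f_j)=0$ for every $P$. Step functions with rational values, built from finitely many rational boxes, suffice.

Split the sample into one part of size $n'$ and four parts of size $m$. The learner proceeds as follows.

1. Run the base learner on the first two parts, obtaining $g_1$ and $g_2$.
2. Estimate $\Delta(g_1)$ on the third part and $\Delta(g_2)$ on the fourth. Accept a predictor if its estimate is at most $n^{-1/4}$.
3. Output the first accepted predictor. If there is none, output the minimizer $g_3$ of the empirical $\Delta$ among $f_1,\dots,f_m$ on the fifth part.

If $m=0$, output any admissible predictor.

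(a) Let $a=\inf_{\mathcal G}D>0$. By (5), there is $\delta>0$ such that $\Delta(g)\le\delta$ implies $D(g)\le a$, and hence $R(g)\le\inf_{\mathcal G}R$.

For large $n$, we have $n^{-1/4}\le\delta/2$, and some $f_j$ with $j\le m$ has $\Delta(f_j)\le\delta/2$. By Hoeffding's inequality, the probability of accepting a predictor with $\Delta>\delta$ is at most $2e^{-m\delta^2/2}$. Also $\Pr(\Delta(g_3)>\delta)\le2me^{-m\delta^2/8}$. Since $D$ is bounded, (a) follows.

(b) By Markov's inequality, $g_1$ and $g_2$ are rejected with probabilities at most $n^{1/4}\bar\Delta_{n'}$ and $n^{1/4}\bar\Delta_m$. The rejection of $g_1$ is independent of $g_2$ and of its validation sample. Bounding the contributions of the three possible outputs gives (b). ∎

### A.2 Proof of Lemma 2

**The game.** In round $j$, the adversary presents $k_j$ points. The player chooses $i\in\{0,\dots,k_j\}$, which imposes the labeling of edge $i$. The player wins as soon as no member of $\mathcal G$ agrees with all the imposed labelings.

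A winning strategy for the adversary is a star tree of widths $(k_j)$, so none exists. The set of plays that remain consistent through a given round is a projection of a Borel set, and hence is analytic. The player's winning set is therefore coanalytic. By Fact B, the player has a universally measurable winning strategy.

After any history, this strategy defines a *pointer* $F:(\mathbb R^d)^k\to\{0,\dots,k\}$, where $k$ is the width of the next round. A tuple $z$ *matches* $F$ if its labels under $t$ equal the labeling of edge $F(z)$. Call $F$ *valid* if the matching tuples have $P_+^k$-measure zero.

**Finding a valid pointer.** Read a stream of examples in fresh blocks of the current width. If a block matches the current pointer, play it as the adversary's move and advance one round. Otherwise discard it.

Let $P$ be well-specified, so that $\inf_{\mathcal G}\Delta=0$ by (5). For each $N$, the probability that no member of $\mathcal G$ agrees with all nonzero labels among the first $N$ examples is at most $N\inf_{\mathcal G}\Delta=0$. Almost surely, then, the player never wins during this run. Since the strategy wins every infinite play, the run advances only finitely often.

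An invalid pointer is almost surely left, because each fresh block matches it with the same positive probability. Thus the run almost surely settles at a valid pointer.

Choose $K\in\{k_j\}$ so that the final width is at most $K$ with probability greater than $1-\epsilon$. Call a pointer *good* if it is valid and has width at most $K$. For all large $T$, the pointer held after $T$ examples is good with probability at least $1-\epsilon$.

**Certifying positive points.** Fix a pointer $F$ of width $k$ and an independent sample $S$ of size $N$. Say that $F$ *certifies* $x$ if $F(z)=i\ge1$ for some tuple $z$ with $x$ in position $i$ and members of $S$ with $t=1$ in all other positions. Those members must have distinct sample indices.

If $F$ is valid and $X\sim P_+$ is independent of $S$, then
$$
\Pr(t(X)=-1,\ X\text{ certified})=0, \tag{6}
$$
$$
\Pr(t(X)=1,\ X\text{ not certified})\le\frac{k-1}{N+1}. \tag{7}
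$$

For (6), a tuple certifying a point with $t=-1$ matches $F$. There are finitely many candidate tuples, and each has law $P_+^k$.

For (7), consider the $N+1$ points of $S$ and $X$ together. Suppose $k$ of them have $t=1$, and none of these is certified by the other $N$ points. Form their tuple $z$. If $F(z)\ge1$, one of them would be certified. So $F(z)=0$, which means that $z$ matches $F$, an event of probability zero. Almost surely there are therefore at most $k-1$ such points, and exchangeability gives (7).

**The learner.** Let $T=\lfloor n^{1/3}\rfloor$. Obtain $T$ independent pointers from batches of size $T$, and let $S$ be the remaining $N=n-T^2$ examples. Predict $+1$ exactly when more than $2\epsilon T$ pointers certify the point.

For large $n$, Hoeffding's inequality shows that at most $2\epsilon T$ pointers fail to be good, except with probability $e^{-2\epsilon^2T}$. Condition on pointers for which this holds.

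A false positive must be certified by a good pointer. By (6), the set of false positives is almost surely $P_+$-null. At a false negative, at least $(1-4\epsilon)T$ good pointers fail to certify. By (7) and Markov's inequality, the expected $P_+$-mass of false negatives is at most $(K-1)/((1-4\epsilon)(N+1))$.

This gives $\bar\Delta_n=O(1/n)$. Since $\omega\le1$ where $t=1$, (3) also gives
$$
\bar D_n\le\frac{\pi_+(K-1)}{(1-4\epsilon)(N+1)}+e^{-2\epsilon^2T}.
$$
As $N/n\to1$, the lemma follows. ∎

### A.3 Proof of Lemma 3

Condition (1) implies $p_{j+1}\le p_j/2$ and $n_j\to\infty$. Therefore
$$
\sum_jp_j\le\frac12,\qquad \tau_j:=\sum_{l>j}p_l\le\frac1{jn_j}.
$$

**The distribution.** Let $x_0$ be the point at the root, and follow edge $0$. Number the subsequent levels $j=1,2,\dots$. Choose their edges $\sigma_j$ independently, with
$$
\Pr(\sigma_j=0)=1-\eta,\qquad \Pr(\sigma_j=i)=\eta/k_j\quad(1\le i\le k_j).
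$$
Let $x_{j,1},\dots,x_{j,k_j}$ be the points met at level $j$. All points on the branch are distinct: the edges of a node separate its points from each other, and give each of them both labels while earlier labels stay fixed.

Give every $x_{j,i}$ the $P_+$-mass $1/n_j$, and put the remaining mass at $x_0$. Call $x_{j,i}$ *marked* if $\sigma_j=i$. Set
$$
r(x_0)=\frac12,\qquad
r(x_{j,i})=\begin{cases}1/(2+k_j/\eta)&\text{if marked},\\ 1&\text{otherwise.}\end{cases}
$$
The weight $\omega$ is $0$ at $x_0$, is $k_j/\eta$ at a marked point, and is $1$ at the other points. We have $1<\mathbb E_+[1/r]\le2+\sum_jp_j/\eta$, so this defines $P\in\mathcal P$.

A classifier agreeing with the branch through level $j$ has $D\le(1+1/\eta)\tau_j$. Thus $P$ is well-specified, and $\mathcal E_n=\mathbb ED(\hat g_n)$.

The claimed bound on $r$ for constant width is immediate. Suppose now that $p_j\le2\psi(1/n_j)$ for all $j$. If $A$ contains no marked point, then $(\pi_-/\pi_+)P_-(A)\le P_+(A)$. Otherwise, let $j$ be the first level whose marked point lies in $A$. Then $P_+(A)\ge1/n_j$, so
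$$
\frac{\pi_-}{\pi_+}P_-(A)\le P_+(A)+\frac{2p_j}{\eta}\le\Big(1+\frac4\eta\Big)\psi(P_+(A)).
$$
Hence $P\in\mathcal P_\psi$.

**The loss.** Define
$$
Z_j=\frac1{k_j}\sum_{i=1}^{k_j}\omega(x_{j,i})\,\mathbf 1\{\hat g_{n_j}(x_{j,i})\ne t(x_{j,i})\}.
$$
Then $0\le Z_j\le1+1/\eta$, and (3) gives $D(\hat g_{n_j})\ge\pi_+p_jZ_j$.

Condition on $\sigma_1,\dots,\sigma_{j-1}$. Let $A_i$ be the event that the sample contains neither $x_{j,i}$ nor any point from a deeper level. On every branch, its probability is
$$
q_j=(1-1/n_j-\tau_j)^{n_j},
$$
and $q_j\to1/e$.

Given $A_i$, the data have the same law under $\sigma_j=0$ and under $\sigma_j=i$, whatever the later edges are. Let $a_i$ be the probability under this law that the learner predicts $+1$ at $x_{j,i}$. Counting only these two cases for each $i$, the conditional expectation of $Z_j$ is at least
$$
\frac{q_j}{k_j}\sum_{i=1}^{k_j}\Big[(1-\eta)(1-a_i)+\frac\eta{k_j}\cdot\frac{k_j}\eta\,a_i\Big]\ge(1-\eta)q_j .
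$$
Averaging over the earlier edges and applying (2) completes the proof. ∎

### A.4 Proof of Theorem 4

**Upper bounds.** By Lemma 1, it suffices to analyze base learners on well-specified distributions. Case 2 follows from Lemma 2 with $k_j=j$.

In cases 1 and 3, apply the learner of Fact A to the pairs $(x_i,t(x_i))$ with $t(x_i)\ne0$. Let $a=P_+(t\ne0)$. If $a=0$, every predictor has $D=\Delta=0$. Otherwise there are at least $an/2$ such pairs, except with probability $e^{-an/8}$. By (5), their distribution satisfies the assumption of Fact A.

In case 1, this gives $\bar\Delta_n\le Ce^{-cn}$. We need the same order for $\bar D_n$, and obtain it from a different base learner that is exactly correct with high probability.

Use the game of A.2 with constant width $1$. A pointer $F$ then defines the classifier that predicts $+1$ exactly when $F(x)=1$. An example matches $F$ exactly when this classifier errs on it, so validity means $\Delta=0$. Let $b_s$ be the probability that the pointer is invalid after $s$ examples. By A.2, $b_s\to0$. Fix $s^*\ge1$ with $b_{s^*}\le1/8$.

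We choose the batch size as in [5]. Put $N=\lfloor n/2\rfloor$. For each $s\le N$, train $\lfloor N/s\rfloor$ pointers on disjoint batches of size $s$ from the first $N$ examples. Let $\hat b_s$ be the fraction that err on at least one of the next $N$ examples. Choose the smallest $\hat s$ with $\hat b_{\hat s}<1/4$, and output the majority vote of its pointers. If there is no such $s$, output any classifier.

Three events each have probability at least $1-Ce^{-cn}$.

- We have $\hat s\le s^*$. This follows from Hoeffding's inequality, since valid pointers almost surely pass the test.
- For each $s\le s^*$ with $b_s>3/8$, we have $\hat b_s\ge1/4$. To see this, choose $\delta>0$ so that a pointer has $\Delta>\delta$ with probability greater than $5/16$. Except with exponentially small probability, at least a quarter of the pointers have this property. Each of them passes the test with probability at most $e^{-\delta N}$.
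- For each $s\le s^*$ with $b_s\le3/8$, more than half of the pointers are valid, again by Hoeffding's inequality.

On their intersection, the majority vote has $\Delta=0$, and hence $D=0$ by (3). Thus $\bar\Delta_n,\bar D_n\le Ce^{-cn}$ for every well-specified $P\in\mathcal P$. Lemma 1 finishes case 1.

In case 3, Fact A gives $\bar\Delta_n=O(1/n)$. For $P\in\mathcal P_\psi$,
$$
D(g)\le P_X(gt<0)\le\Delta(g)+C\psi(\Delta(g))\le(1+C)\psi(\Delta(g)).
$$
Concavity gives $\psi(Lu)\le L\psi(u)$ for $L\ge1$. By Jensen's inequality, $\bar D_n=O(\psi(1/n))$. Since $\psi(1/n)\ge1/n$, Lemma 1 gives $\mathcal E_n=O(\psi(1/n))$.

None of these learners uses $\psi$, and all use the confidence only through $t$.

**Lower bounds in cases 1, 2 and 4.** A labeled distribution as in Fact A has deterministic labels. Take its marginal as $P_+$, and set $r=2/3$ where the label is $+1$ and $r=1/3$ elsewhere.

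This Pconf distribution is well-specified and belongs to every $\mathcal P_\psi$. Its sample can be computed from the labeled sample. Since $\pi_+\ge1/3$ and $\omega\ge1/2$, we have $D\ge\Delta/6$. The lower bounds of Fact A therefore transfer.

**Lower bounds in case 3.** Take $k_j=\lceil n_j\psi(1/n_j)\rceil$, so that
$$
\psi(1/n_j)\le p_j\le2\psi(1/n_j).
$$
Since $\psi(u)\to0$ as $u\to0$, the $n_j$ can be chosen recursively to satisfy (1). The growing star tree supplies a tree of the required widths. Lemma 3 with $\eta=1/2$ shows that $\psi(1/n)$ is unbeatable on $\mathcal P_\psi$.

For an arbitrary $\rho\to0$, take instead $k_j=\lceil n_j\rho(n_j)\rceil$. The same argument shows that $\rho$ is unbeatable on $\mathcal P$. ∎

### A.5 Proof of Theorem 5

If $\mathfrak s=\mathfrak s(\mathcal G)$ is finite, there is no star tree of constant width $\mathfrak s+1$. Lemmas 1 and 2 give a learner with
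$$
\limsup_n n\mathcal E_n\le\frac{\pi_+\mathfrak s}{(1-4\epsilon)^2}\qquad\text{for all }P\in\mathcal P.
$$
Letting $\epsilon\to0$ proves the upper bound.

For an integer $1\le k\le\mathfrak s$, apply Lemma 3 with $k_j=k$ and any $n_j$ satisfying (1). It gives a distribution with $r\ge1/(2+k/\eta)$, hence in $\mathcal Q$, for which
$$
\limsup_n n\mathcal E_n/\pi_+\ge(1-\eta)k/e.
$$
Letting $\eta\to0$ and taking the supremum over $k$ proves the lower bound. The choice $\eta=1/2$ gives the last assertion. ∎

### A.6 Proof of Theorem 6

**Upper bounds.** Let $P$ be well-specified. By (4), some sequence in $\mathcal G$ converges to $t$ in $L^2(P_+)$. Its parameters have a weakly convergent subsequence, so $t=\langle w^*,\phi\rangle$ almost surely for some $\|w^*\|\le C_w$.

In particular $|t|\le B$. The clipping is therefore inactive, and $r\ge1/(1+e^B)$. Since $\ell''\le1/4$, every admissible $g$ satisfies
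$$
D(g)\le\frac18\int(g-t)^2\,dP_X\le C\Delta(g).
$$

Let $w_i$ be the minimum-norm interpolant of $t$ at $x_1,\dots,x_i$. The base learner averages the $w_i$ over $n/2<i\le n$. It outputs $0$ if the data have no interpolant of norm at most $C_w$.

Almost surely, $w_i$ is the projection of $w^*$ onto the span of $\phi(x_1),\dots,\phi(x_i)$. We use a standard potential argument (cf. [15]). The increments $w_{i+1}-w_i$ are orthogonal, and
$$
\langle w^*-w_i,\phi(x_{i+1})\rangle^2=\langle w_{i+1}-w_i,\phi(x_{i+1})\rangle^2\le C_\phi^2\|w_{i+1}-w_i\|^2.
$$
Let $a_i$ be the expectation of the left side, which is the expected squared error of $w_i$ on a fresh point. Then $\sum_ia_i\le B^2$. By convexity, the averaged predictor has expected squared error at most
$$
\frac2n\sum_{i>n/2}a_i=o(1/n).
$$
So $\bar\Delta_n$ and $\bar D_n$ are $o(1/n)$.

In finite dimension, let $V$ be the smallest subspace with $P_+(\phi\in V)=1$. A new example leaves any proper subspace of $V$ with positive probability. Thus $\dim V$ examples span $V$ with positive probability, and the first $\lfloor n/2\rfloor$ examples fail to span it with probability at most $Ce^{-cn}$. When they span it, the output equals $t$ almost surely. So $\bar\Delta_n,\bar D_n\le Ce^{-cn}$.

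Lemma 1 gives both upper bounds on $\mathcal P$.

**Exponential lower bound.** Choose $x_1$ with $\phi(x_1)\ne0$ and any $x_0\ne x_1$. Let $P_+$ be uniform on these points, with $r(x_0)=1/2$ and $r(x_1)\in\{1/3,2/3\}$. For both distributions, the gradient of the risk at $w=0$ is a nonzero multiple of $\phi(x_1)$. Hence $\inf_{\mathcal G}R<\log2$.

With probability $2^{-n}$, every example is $x_0$. Given this event, for one of the two distributions we have $\hat g_n(x_1)(2r(x_1)-1)\le0$ with probability at least $1/2$. In that case $R(\hat g_n)\ge\log2$. One of the two distributions therefore has $\mathcal E_n\ge c2^{-n}$ infinitely often.

**Lower bound in infinite dimension.** Choose $x_0,x_1,\dots$ with linearly independent features, and let $v_0,v_1,\dots$ be their Gram–Schmidt orthonormalization. For independent uniform signs $\sigma_j$, put
$$
w_\sigma=C_w\sum_{j\ge1}2^{-j}\sigma_jv_j,\qquad \delta_j=C_w2^{-j}|\langle v_j,\phi(x_j)\rangle|>0.
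$$
Let $r$ have log-odds $t=\langle w_\sigma,\phi\rangle$.

Given $\rho(n)=o(1/n)$, choose $n_j$ with $n_{j+1}\ge2n_j$ and $n_j\rho(n_j)\le\delta_j^2$. Put $P_+$-mass $1/(4n_j)$ at $x_j$ for $j\ge1$, and the rest at $x_0$. These distributions are well-specified, with $r\ge1/(1+e^B)$ and $\pi_+\ge1/(1+e^B)$. Clipping a predictor to $[-B-1,B+1]$ does not increase its risk, so we may assume the outputs are admissible.

With probability at least $1/2$, a sample of size $n_j$ contains no $x_l$ with $l\ge j$. On this event the data are independent of $\sigma_j$, because $t(x_l)$ depends only on $\sigma_1,\dots,\sigma_l$. Flipping $\sigma_j$ changes $t(x_j)$ by $2\delta_j$. Hence
$$
Z_j=\mathbf 1\{|\hat g_{n_j}(x_j)-t(x_j)|\ge\delta_j\}
$$
has mean at least $1/4$. By (4), $D(\hat g_{n_j})\ge cZ_j\delta_j^2/n_j\ge cZ_j\rho(n_j)$. Now apply (2).

In both lower bounds $r$ is bounded away from zero, so they hold on every $\mathcal P_\psi$. ∎

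### A.7 Proof of Proposition 7

For a bin $l$ of positive mass, let $\mu_l$ be its $P_+$-mass, and let $\nu_l$ be the integral of $1/r-1$ over it under $P_+$. Then
$$
R(w)=\pi_+\sum_l\big[\mu_l\ell(w_l)+\nu_l\ell(-w_l)\big],
$$
which is minimized at $w_l^*=\log(\mu_l/\nu_l)$. Set $w_l^*=0$ on the other bins. Both constructions below have $\|w^*\|\le1$ and $\pi_+\ge1/3$. Strong convexity on $[-1,1]$ then gives, for $\|w\|\le1$,
$$
R(w)-R(w^*)\ge c\sum_l\mu_l(w_l-w_l^*)^2, \tag{8}
$$
with an absolute constant $c>0$.

(a) Given $\rho(n)=o(n^{-1/2})$, choose increasing integers $K_j$ such that $n_j=K_j^2$ satisfies $\rho(n_j)\le8^{-j}/K_j$. Put $\gamma_j=2^{-j-1}K_j^{-1/2}$.

Assign $K_j$ separate bins to each level $j\ge1$. Each such bin $l$ has mass $\mu_l=2^{-j}/K_j$ and an independent uniform sign $\sigma_l$. It contains two points:

- one with $r=1$ and mass $\mu_l(1-\sigma_l\gamma_j)/2$;
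- one with $r=1/3$ and mass $\mu_l(1+\sigma_l\gamma_j)/2$.

Then $w_l^*=-\log(1+\sigma_l\gamma_j)$. So $\gamma_j/2\le|w_l^*|\le2\gamma_j$, and $\|w^*\|^2\le\sum_j4^{-j}\le1$.

If one sign at level $j$ is flipped, the Kullback–Leibler divergence between the two laws of $n_j$ examples is
$$
n_j\mu_l\gamma_j\log\frac{1+\gamma_j}{1-\gamma_j}\le3n_j\mu_l\gamma_j^2\le\frac3{32}.
$$
By Pinsker's inequality, the output $\hat w$ after $n_j$ examples has $\hat w_lw_l^*\le0$ with probability at least $1/4$.

Let $Z_j$ be the fraction of level-$j$ bins where this happens, so that $\mathbb EZ_j\ge1/4$. By (8), the excess risk is at least $c'Z_j8^{-j}/K_j\ge c'Z_j\rho(n_j)$. Apply (2).

(b) Given $\rho\to0$, choose increasing $n_j\ge2^j$ with $\rho(n_j)\le4^{-j}$. Take distinct points $x_0,x_1,\dots$ in a single bin. Put $P_+$-mass $1/(2n_j)$ at $x_j$ for $j\ge1$, and the rest at $x_0$. For independent fair bits $\sigma_j\in\{0,1\}$, set
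$$
r(x_0)=\frac12,\qquad \frac1{r(x_j)}=2+2n_j\sigma_j2^{-j}.
$$
This defines a member of $\mathcal P$, and the optimal coefficient of the bin is
$$
w^*=-\log\Big(1+\sum_j\sigma_j2^{-j}\Big)\in[-\log2,0].
$$

Flipping $\sigma_j$ moves $w^*$ by at least $2^{-j-1}$. It leaves the data unchanged unless $x_j$ is sampled, which has probability at most $1/2$ at sample size $n_j$. Thus $Z_j=\mathbf 1\{|\hat w-w^*|\ge2^{-j-2}\}$ has mean at least $1/4$. By (8), the excess risk is at least $c'Z_j4^{-j}\ge c'Z_j\rho(n_j)$. Applying (2) completes the proof. ∎
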